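\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Geometric Convergence with One-Bit Messages for Coupled Constrained Convex Optimization in Time-Varying Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of private convex functions under coupled inequality and equality constraints, over a directed, unbalanced and time-varying network. For this problem Gong and Zhang stated convergence to a saddle point and an averaged objective bound of order $k^{-1/2+\beta}$. We give a deterministic algorithm whose primal and dual estimates converge to the saddle point of least norm, and whose objective error, constraint violation and dual error all decay geometrically in the number of communication rounds. No strong convexity, error bound or differentiability is assumed. The agents have no identifiers, know no global parameter of the network, and broadcast one bit per round. The number of rounds needed per digit of accuracy is asymptotically polynomial in the dimension, the number of agents and the connectivity period. For analytic or semialgebraic data, the distance to the saddle point also decays geometrically. No deterministic one-bit algorithm is faster than geometric. We also show by an example that the iteration of Gong and Zhang need not converge under their assumptions.

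\medskip
\noindent\textbf{Keywords}: Distributed optimization, coupled constraints, time-varying directed networks, geometric convergence, quantized communication.
\end{abstract}

\section{Introduction}\label{sec:1}
A network of $m\ge2$ agents has to solve
\begin{equation}\label{P}
\min_{x\in\X}\ f(x)=\sum_{i=1}^m f_i(x)\qquad{\rm s.t.}\qquad h(x)=\sum_{i=1}^m h_i(x)\in\K=\R^p_-\times\{0_q\}.
\end{equation}
The set $\X\subset\R^n$ is public, while $f_i:\X\to\R$ and $h_i:\X\to\R^{p+q}$ are private to agent $i$. Every agent should learn an optimal decision and an optimal multiplier. Problems of this form arise when a common decision draws on shared resources, and the multipliers are then the prices of those resources. No single agent can tell whether a point is feasible, and the links over which the agents communicate are one-way and change from round to round.

\subsection{Related Work}
Primal-dual and dual methods with diminishing stepsizes for constrained problems on time-varying networks were developed in \cite{Zhu12,Chang14,Falsone17}. Gong and Zhang \cite{GZ} treated \eqref{P} on unbalanced graphs by combining the Arrow--Hurwicz iteration with push-pull gradient tracking. Their Theorem 1 asserts convergence to a saddle point. Their Theorem 2 bounds the objective error of an averaged sequence from above by $O(k^{-1/2+\beta})$, $\beta>0$, without a bound on the constraint violation. Section \ref{sec:4} shows that the first assertion fails as stated.

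Faster rates are known for related coupled problems. Wu, Wang and Lu \cite{Wu23} obtain $O(1/k)$ on fixed undirected graphs. Aybat and Yazdandoost Hamedani \cite{Aybat19} obtain $O(1/k)$ after $k$ iterations on time-varying directed graphs, with a growing number of exchanges per iteration. Recently Kim and Ahn \cite{Kim26} proved a dual rate $O(1/k)$ with one exchange per iteration, for strongly convex objectives and doubly stochastic weights. The geometric rates of gradient tracking on time-varying graphs \cite{Nedic17,Saad20} rest on strong convexity. When a gradient-type scheme converges geometrically, this can often be preserved under quantization \cite{Magnusson,Michelusi,Xiong}, also with coupled constraints \cite{Duan}.

Our method belongs to a different line, that of cutting planes. Tsitsiklis and Luo \cite{TL87} used the center of gravity method to minimize a sum of two convex functions, with a number of bits quadratic in $\log(1/\varepsilon)$. B\"urger, Notarstefano and Allg\"ower \cite{Burger14} proved asymptotic convergence of a scheme in which neighbors exchange cuts. Vempala, Wang and Woodruff \cite{VWW20} used rounded cuts in the center of gravity method for distributed linear programming, and we follow them in rounding relative to the current body. The closest complexity result is that of Ghadiri et al.\ \cite[Theorem 1.13]{Ghadiri24}. They minimize a sum of $m$ Lipschitz convex functions with $O(mn^2\log n\,\log(mn/\varepsilon))$ bits, so a single logarithm of $1/\varepsilon$ is already known in that setting. Their machines have identities and share a blackboard, and their result does not address coupled constraints or multipliers.

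For the communication layer we adapt a method of Blanc, Di Luna and Viglietta \cite{Blanc26}. They compute input frequencies in anonymous undirected dynamic networks by one-bit tests, each of which yields a linear equation for the sizes of classes of agents.

\subsection{Main Contribution}
First, we prove that on the problems and graph sequences of \cite{GZ} one can have both convergence to a saddle point and a geometric decay of all optimality errors at every agent (Theorem \ref{thm:1}). To our knowledge no geometric rate was known in this generality. The algorithm uses one-bit messages and needs no stepsize, Slater point, multiplier bound or global network parameter.

Second, we give explicit complexity bounds when a bound on the propagation time of the network is known (Theorem \ref{thm:2}). We also show that the geometric order, and the dependence of the exponent on the propagation time, cannot be improved (Theorem \ref{thm:3}).

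Averaging subgradients to precision $\varepsilon$ before each cut would cost order $\log^2(1/\varepsilon)$ rounds. We avoid this by adding to the local functions affine terms that sum to zero, so that every local function is bounded below on the current body at the current scale. A large local subgradient is then a valid cut by itself. Small subgradients need to be averaged only to a fixed number of digits. The same argument applies to the objective and to each coupled constraint.

The price is that the exponent depends on the dimension, and that the local computation is heavier than a projected gradient step. We count rounds and function evaluations. Local arithmetic is taken to be exact and is not counted (see Remark \ref{rem:ell}).

\subsection{Organization of This Paper}
Section \ref{sec:2} sets up the model and describes the algorithm. Section \ref{sec:3} states and proves the theorems. Section \ref{sec:4} contains the example, and Section \ref{sec:5} concludes. The two lemmas about communication are proved in the appendices.

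\section{Algorithm}\label{sec:2}
\subsection{Notation and Network Model}
Norms are Euclidean, $v_+$ is the componentwise positive part of $v$, and $\mathbf 1$ is the vector of ones. A \emph{linearization} of a convex function $g$ at $c$ is a function $g(c)+\ip{v}{\cdot-c}$ with $v\in\partial g(c)$. In round $k=1,2,\dots$ the network is a directed graph $(V,E(k))$ on $V=\{1,\dots,m\}$. Self-loops are ignored.

\begin{ass}[Connectivity]\label{ass1}
For some $B\ge1$, the union of any $B$ consecutive graphs is strongly connected.
\end{ass}

Let $D$ be the least integer such that, in any $D$ consecutive rounds, information can travel from every agent to every other agent, crossing at most one edge per round. The set of informed agents grows in every $B$ rounds until it is $V$, so $D\le(m-1)B$.

\begin{ass}[Communication]\label{ass2}
In each round an agent sends one bit, the same to all its out-neighbors. It learns the number of ones sent to it and the number of its out-neighbors in that round.
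\end{ass}

Out-degrees are the information ordinarily used to form the column-stochastic weights of a push-pull method, as in \cite[Section 4]{GZ}. All agents run the same deterministic program, start in round $1$, and know $\X$, $p$ and $q$. They do not know their indices, $m$, $B$ or $D$.

\begin{defi}[Census]
In a \emph{census}, every agent submits a finite binary string. Every agent then learns which strings were submitted and the \emph{frequency} of each, that is, the fraction of agents that submitted it.
\end{defi}

\subsection{Saddle Point Problem}
Let $\K^\circ=\R^p_+\times\R^q$ and $\cL(x,\lambda)=f(x)+\lambda^\top h(x)$.

\begin{ass}[Convexity]\label{ass3}
The set $\X$ is compact and convex. The functions $f_i$ and the components $h_i^1,\dots,h_i^p$ are convex and continuous on $\X$, and the remaining components of $h_i$ are affine. One \emph{evaluation} gives agent $i$ a linearization of each of its functions at a point of ${\rm ri}\,\X$.
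\end{ass}

\begin{ass}[Solvability]\label{ass4}
The function $\cL$ has a saddle point on $\X\times\K^\circ$.
\end{ass}

Assumption \ref{ass4} follows from the Slater condition imposed in \cite{GZ}; see \cite[Section 28]{Roc70}. The case where $\X$ is a single point is trivial. Otherwise we take orthonormal coordinates in the affine hull of $\X$, centered at its point nearest to the origin. Thus we may assume that $n\ge1$ and that $\X$ has interior points.

The saddle points form a closed convex set. Let $(x^*,\lambda^*)$ be its element of least norm and $f^*=f(x^*)$. We measure the quality of $(x,\lambda)\in\X\times\K^\circ$ by the sum of three nonnegative terms,
\begin{equation}\label{err}
\E(x,\lambda)=|f(x)-f^*|+{\rm dist}(h(x),\K)+\Big(f^*-\min_{x'\in\X}\cL(x',\lambda)\Big).
\end{equation}
Throughout, $\Gamma\ge2$ is an upper bound for $\|(x^*,\lambda^*)\|$ and for $\|x\|$, $|f_i(x)|$ and $|h_i^j(x)|$ on $\X$. It is used only in the analysis.

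We write each equality as two inequalities. Put
\[
r=p+2q,\qquad d=n+r,\qquad H_i=(h_i^I,h_i^E,-h_i^E),\qquad H=\frac1m\sum_{i}H_i,\qquad F=\frac fm,
\]
where $h_i^I$ and $h_i^E$ are the inequality and equality parts of $h_i$. The map $J(y^I,y^+,y^-)=(y^I,y^+-y^-)$ sends $\R^r_+$ onto $\K^\circ$, and
\[
\Lambda(x,y):=F(x)+y^\top H(x)=\cL(x,Jy)/m .
\]
The smallest preimage of $\lambda$ in $\R^r_+$ has norm $\|\lambda\|$. Hence the saddle point of $\Lambda$ of least norm is $z^*=(x^*,y^*)$, with $Jy^*=\lambda^*$ and $\|z^*\|\le\Gamma$.

For $\mu\in(0,1]$ consider the following problem in the variable $z=(x,y)\in\R^d$:
\begin{equation}\label{Pmu}
\min_{z\in\X\times\R^r_+}\ \Phi(z)=F(x)+\frac\mu2\|z\|^2\qquad{\rm s.t.}\qquad H(x)\le\mu y .
\end{equation}
It is feasible and strongly convex, so it has a unique solution $z_\mu=(x_\mu,y_\mu)$. This is the classical Tikhonov regularization of the saddle point problem (see \cite{Browder66}), written so that the multiplier becomes a decision variable.

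\begin{lem}\label{lem:reg}
We have $\|z_\mu\|\le\|z^*\|$, and $z_\mu\to z^*$ as $\mu\to0$. If $z=(x,y)$ is feasible for \eqref{Pmu} and $\Phi(z)\le\Phi(z_\mu)+\mu^3/2$, then
\begin{equation}\label{acc}
\|z-z_\mu\|\le\mu,\qquad \E(x,Jy)\le5m\sqrt d\,\Gamma^2\mu .
\end{equation}
\end{lem}

\begin{proof}
For fixed $x$, the function $\Lambda_\mu=\Lambda+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$ is maximized over $y\ge0$ at $y=H(x)_+/\mu$. The same $y$ minimizes $\Phi(x,\cdot)$ under the constraints of \eqref{Pmu}, and the two optimal values agree. These maximizers lie in a bounded set, so $\Lambda_\mu$ has a saddle point by the minimax theorem, and this point must be $z_\mu$. Adding its two optimality conditions gives
\begin{equation}\label{vi}
\Lambda(x_\mu,y')-\Lambda(x',y_\mu)\le\mu\ip{z_\mu}{z'-z_\mu}\qquad\text{for all }z'=(x',y')\in\X\times\R^r_+ .
\end{equation}
For $z'=z^*$ the left side is nonnegative, whence $\|z_\mu\|\le\|z^*\|$. By \eqref{vi} and continuity, every cluster point of $z_\mu$ as $\mu\to0$ is a saddle point of $\Lambda$. Its norm is at most $\|z^*\|$, so it equals $z^*$.

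Strong convexity gives $\frac\mu2\|z-z_\mu\|^2\le\Phi(z)-\Phi(z_\mu)$, which is the first bound in \eqref{acc}. Consequently
\[
{\rm dist}(h(x),\K)/m=\|H(x)_+\|\le\mu\|y\|\le\mu(\Gamma+1).
\]
Let $F^*=f^*/m$. From $\Lambda(x,y^*)\ge F^*$ we get $F(x)\ge F^*-\mu\Gamma(\Gamma+1)$. Since $(x^*,0)$ is feasible for \eqref{Pmu}, we also have $F(x)\le\Phi(z)\le F^*+\mu(\Gamma^2+1)/2$. Finally, \eqref{vi} with $y'=y^*$ shows that for every $x'\in\X$,
\[
\Lambda(x',y)\ge\Lambda(x',y_\mu)-\mu\sqrt r\,\Gamma\ge F^*-\sqrt2\,\mu\Gamma^2-\mu\sqrt r\,\Gamma .
\]
Thus $\E(x,Jy)\le m\mu\big((\Gamma+1)^2+\sqrt2\,\Gamma^2+\sqrt r\,\Gamma\big)\le5m\sqrt d\,\Gamma^2\mu$.
\end{proof}

\subsection{Design of the Distributed Algorithm}
We first solve \eqref{Pmu} by means of censuses, and then explain how censuses are carried out on an unknown network. Set
\[
\theta=\frac1{10(d+1)},\qquad\gamma=\frac\theta{16}.
\]
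Let $[v]$ be $v$ with each entry rounded to a nearest multiple of $\gamma/d$. Then $\|[v]-v\|\le\gamma$ for $v\in\R$ and for $v\in\R^d$. Rounded entries are transmitted as integers.

The agents share a convex body $\Omega\subset\R^d$. Let $c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\Omega$, and put
\begin{equation}\label{xi}
\xi(z)=\frac{\Sigma^{-1/2}(z-c)}{d+1}.
\end{equation}
To \emph{cut along} $a\ne0$ means to replace $\Omega$ by $\{z\in\Omega:\ip a{\xi(z)}\le\theta\|a\|\}$.

The agents also share a candidate $\hat z$, a level $U$ for the objective, scales $\delta_0,\dots,\delta_r$, and an integer $M$ that stands in for the unknown $m$. Agent $i$ keeps private functions $g_i^0,\dots,g_i^r$. Index $0$ refers to the objective and the other indices to the constraints. These functions change only by affine terms, so one evaluation linearizes all of them. All ties are broken by a fixed rule.

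\begin{alg}[Solution of \eqref{Pmu} for a given $\mu$]\label{alg1}
\

\noindent\emph{Initialization.} Agent $i$ linearizes $f_i,H_i^1,\dots,H_i^r$ at the centroid $x^0$ of $\X$. With one census per trial, the agents find the first $L\in\{2,4,8,\dots\}$ that bounds, on $\X$, both $\|x\|$ and the absolute values of all these linearizations. They set
\begin{gather*}
Y=(r+4)L/\mu,\qquad \Omega=Z:=\X\times[0,Y]^r,\qquad \hat z=(x^0,(L/\mu)\mathbf 1),\\
U=2Y^2,\qquad\delta_0=\dots=\delta_r=4Y^2,\qquad M=1,\\
g_i^0(z)=f_i(x)+\tfrac\mu2\|z\|^2-U,\qquad g_i^j(z)=H_i^j(x)-\mu y_j\quad(1\le j\le r).
\end{gather*}
\emph{Iteration.} While $\delta_0>\mu^3/2$, do the following.
\begin{enumerate}[\bf Step 1.]
\item Compute $c$ and $\xi$ from $\Omega$. For $0\le j\le r$, agent $i$ writes a linearization of $g_i^j/\delta_j$ at $c$ in the form $u_i^j+\ip{a_i^j}{\xi(z)}$.

\item Hold a census. If $\|a_i^j\|>4M/\theta$ for some $j$, agent $i$ takes the least such $j$ and submits the \emph{proposal} $(j,[a_i^j/\|a_i^j\|])$. Otherwise it submits a blank.

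If some proposal $(j,a)$ has frequency at least $1/M$, cut along $a$ and end the iteration. If there are proposals but none is that frequent, double $M$ and end the iteration.

\item By a census, find $\bar u^j=\frac1m\sum_i[u_i^j]$ for $0\le j\le r$. Fix $j$ as the least index $j\ge1$ with $\bar u^j\ge-2\gamma$, or as $j=0$ if there is none. Put $\beta=(-\bar u^j-2\gamma)_+$. If $\beta>0$, which forces $j=0$, set
\[
\hat z\leftarrow c,\qquad U\leftarrow U-\beta\delta_0,\qquad g_i^0\leftarrow g_i^0+\beta\delta_0 .
\]

\item By a census, find $\bar a=\frac1m\sum_i[a_i^j]$. If $\|\bar a\|\ge1/4$, cut along $\bar a$. Otherwise replace each $g_i^j$ by
\begin{equation}\label{tilt}
\tilde g_i=g_i^j+\delta_j\big(\bar u^j-[u_i^j]+\ip{\bar a-[a_i^j]}{\xi(\cdot)}\big),
\end{equation}
and then halve $\delta_j$.
\end{enumerate}
\emph{Output:} $\hat z$.
\end{alg}

Censuses are built from two kinds of \emph{operations}. Each lasts a prescribed number $N$ of rounds, called its length.
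\begin{itemize}
\item In an \emph{OR}, every agent has an input bit. It sends $1$ if its input is $1$ or it has already received a $1$ during the operation. Its answer is whether this condition holds at the end. For $N\ge D$, every answer is the disjunction of all inputs.
\item In a \emph{probe} by a set $T\subset V$, the members of $T$ send $1$ throughout and the others send $0$. Agent $i$ records $\Delta_i$, the number of ones it received minus the number of ones it delivered. It knows the latter from its out-degrees.
\end{itemize}
The construction is given in Appendix \ref{A1}.

A \emph{run} consists of successive calls of Algorithm \ref{alg1} with $\mu=2^{-\ell}$, $\ell=1,2,4,8,\dots$, using operations of a fixed length $N$. If $N<D$, a run may go wrong. An agent that meets an undefined instruction, or a failure as defined in Appendix \ref{A1}, \emph{stalls}: it sends only zeros in that run. Since $D$ is unknown, the agents use the familiar device of guessing and restarting. They detect errors by repeating old operations with greater length.

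\begin{alg}[The complete method]\label{alg2}
Time is divided into epochs $t=1,2,\dots$. Agent $i$ keeps a pair $(N_i,t_i)$, initially $(1,1)$, consisting of its guess for $D$ and the epoch in which its present run began. It records its inputs and answers in the ORs of that run. Epoch $t$ has two phases.

\smallskip
\noindent\emph{Check} (omitted for $t=1$). All agents, stalled or not, perform the following ORs, each of length $t$.
\begin{enumerate}[(a)]
\item For each pair in $\{1,\dots,t-1\}^2$, one OR asks whether some agent holds it.
\item For $s=1,\dots,t$, every agent resubmits its input to the $s$-th OR of its run and compares the new answer with the recorded one. An agent with no such record submits $0$ and compares nothing.
\item One OR asks whether some agent is stalled or found a discrepancy in (b).
\end{enumerate}
If agent $i$ sees more than one pair in (a), or the answer $1$ in (c), it \emph{restarts}. This means that it sets $N_i$ to one plus the largest guess seen in (a), sets $t_i=t$, and begins a new run.

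\smallskip
\noindent\emph{Work.} During $2^t$ rounds, agent $i$ performs the next $\lfloor2^t/N_i\rfloor$ operations of its run, each of length $N_i$. It sends zeros in the remaining rounds.

\smallskip
\noindent\emph{Estimates.} After round $k$, agent $i$ holds $(x_i^k,\lambda_i^k)=(\hat x,J\hat y)$, where $(\hat x,\hat y)$ is the last output of Algorithm \ref{alg1} in its present run. If there is none yet, it holds $(x^0,0)$.
\end{alg}

\section{Main Results}\label{sec:3}
Recall that $d=n+p+2q$ and $D\le(m-1)B$.

\begin{thm}\label{thm:1}
Let Assumptions \ref{ass1}--\ref{ass4} hold. The estimates of Algorithm \ref{alg2} have the following properties for every agent $i$.
\begin{enumerate}[(a)]
\item For all large $k$ they are the same at all agents, and $(x_i^k,\lambda_i^k)\to(x^*,\lambda^*)$.
\item For all $k$,
\begin{equation}\label{rate}
\E(x_i^k,\lambda_i^k)\le C\exp\Big(-\frac{c_0\,k}{D\,m\,d^2\log(md)}\Big).
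\end{equation}
Here $c_0>0$ is an absolute constant, and $C$ depends on the problem and the graph sequence.
\item If $\X$ and the graphs of all $f_i$ and $h_i$ over $\X$ are subanalytic, then there are $C'>0$ and $\rho\in(0,1)$ such that $\|x_i^k-x^*\|+\|\lambda_i^k-\lambda^*\|\le C'\rho^k$ for all $k$.
\end{enumerate}
\end{thm}

Part (c) covers all semialgebraic data. It also covers functions that are analytic near a semialgebraic set $\X$, such as those in the simulation of \cite{GZ}.

The constant $C$ depends on when the last restart happens, and we do not claim that it is uniform over graph sequences. When a bound on $D$ is known, no checks are needed and all constants are uniform.

\begin{thm}\label{thm:2}
Let Assumptions \ref{ass1}--\ref{ass4} hold. Suppose that the agents run Algorithm \ref{alg1} with a common $\mu\in(0,1]$ and operations of a common length $N\ge D$. Then they all return the same point $(\hat x,\hat y)$, and $\E(\hat x,J\hat y)\le5m\sqrt d\,\Gamma^2\mu$. Each agent makes at most
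\[
Q=O\big(d\log(d\Gamma/\mu)+\log m\big)
\]
evaluations, and the number of rounds is
\[
O\big(NQ\,md\log(md)+Nm^2\log(mN)\big).
\]
The implied constants are absolute.
\end{thm}

\begin{thm}\label{thm:3}
Fix $n,D\ge1$. Let two agents be linked in both directions in the rounds divisible by $D$, and unlinked in all other rounds. Let $\X=[0,1]^n$, $f_1(x)=\|x-a\|^2$ and $f_2=0$, with no coupled constraints. For every deterministic algorithm obeying Assumption \ref{ass2} and almost every $a\in\X$,
\[
f(x_2^k)-f^*\ge k^{-4/n}\,2^{-2k/(nD)}\qquad\text{for all large }k .
\]
\end{thm}

\begin{rem}
By Theorem \ref{thm:2}, accuracy $\E\le\varepsilon\le1$ costs $O(d\log(md\Gamma/\varepsilon))$ evaluations per agent on every network. A single machine needs order $n\log(1/\varepsilon)$ evaluations for nonsmooth convex minimization as $\varepsilon\to0$ \cite{NY83}. So this count has the optimal order at high accuracy when $p+q=O(n)$. Theorem \ref{thm:3} shows that the exponent in \eqref{rate} has the right dependence on $k$ and $D$. We do not claim that the factor $md^2\log(md)$ is optimal.
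\end{rem}

\subsection{Convergence Analysis}
We use two known facts about a convex body in isotropic position, meaning that its uniform distribution has mean $0$ and identity covariance.

\begin{lem}\label{lem:geo}
Let $K\subset\R^d$ be a convex body in isotropic position.
\begin{enumerate}[(1)]
\item {\rm(\cite[Theorem 4.1]{KLS95})} $K$ contains the unit ball and lies in the ball of radius $d+1$ about $0$.
\item {\rm(\cite[Theorem 3]{BV04})} A halfspace containing a point of norm $t$ contains at least the fraction $1/e-t$ of the volume of $K$.
\end{enumerate}
\end{lem}

By (1), $\|\xi(z)\|\le1$ on $\Omega$. By (2) with $t=(d+1)\theta=1/10$, every cut multiplies the volume of $\Omega$ by at most $3/4$. A cut keeps a neighborhood of $c$, so $\Omega$ remains a convex body and all evaluations take place in the interior of $\X$.

In the next two lemmas all censuses are assumed correct, so the shared quantities agree at all agents. Define
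\begin{gather*}
g^0=\Phi-U,\qquad g^j(z)=H^j(x)-\mu y_j\quad(1\le j\le r),\\
S=\{z\in Z:\ g^j(z)\le0\text{ for }0\le j\le r\}.
\end{gather*}

\begin{lem}\label{lem:inv}
We have $\|y_\mu\|\le Y-1$, and the following hold throughout Algorithm \ref{alg1}:
\begin{enumerate}[(i)]
\item $\frac1m\sum_ig_i^j=g^j$ for all $j$;
\item $g_i^j\ge-\delta_j$ on $\Omega$ for all $i$ and $j$;
\item $S\subset\Omega$;
\item $\hat z$ is feasible for \eqref{Pmu}, and $\Phi(\hat z)+\gamma\delta_0\le U$.
\end{enumerate}
In particular, $z_\mu\in S$ at all times.
\end{lem}

\begin{proof}
\emph{Initialization.} The functions $f_i$ and $H_i^j$ are at least $-L$ on $\X$ and at most $L$ at $x^0$. So the initial $\hat z$ is feasible, and
\[
-L+\frac\mu2\|y_\mu\|^2\le\Phi(z_\mu)\le\Phi(\hat z)\le L+\frac{\mu L^2}2+\frac{rL^2}{2\mu}\le\frac{(r+3)L^2}{2\mu}\le Y^2 .
\]
This gives (iv), and also $\|y_\mu\|\le\sqrt{r+5}\,L/\mu\le Y-1$. On $Z$ we have $g_i^0\ge-L-2Y^2$ and $g_i^j\ge-L-Y$ for $j\ge1$, which gives (ii). Properties (i) and (iii) are immediate.

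\emph{Step 2.} Only (iii) is at issue. Let $I$ be the set of agents that submitted the chosen proposal $(j,a)$, so that $|I|\ge m/M$. Fix $z\in S$. By (i)--(iii),
\begin{equation}\label{mass}
1+g_i^j(z)/\delta_j\ge0\quad\text{for all }i,\qquad\sum_{i=1}^m\big(1+g_i^j(z)/\delta_j\big)\le m .
\end{equation}
Hence $1+g_i^j(z)/\delta_j\le M$ for some $i\in I$, which may depend on $z$. Since $u_i^j\ge-1$ by (ii), convexity gives
\[
\ip{a_i^j}{\xi(z)}\le g_i^j(z)/\delta_j-u_i^j\le M<\tfrac\theta4\|a_i^j\| .
\]
The vector $a$ is within $\gamma$ of $a_i^j/\|a_i^j\|$, and $\|\xi(z)\|\le1$. Therefore
\[
\ip a{\xi(z)}\le\theta/4+\gamma\le\theta(1-\gamma)\le\theta\|a\|,
\]
and the cut keeps $z$.

\emph{Step 3.} Before the update, $|\bar u^l-g^l(c)/\delta_l|\le\gamma$ for $0\le l\le r$. Nothing changes if $\beta=0$. If $\beta>0$, then $\bar u^l<-2\gamma$ for all $l\ge1$, so $c$ is feasible. With the old value of $U$ we also have
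\[
\Phi(c)-U\le(\bar u^0+\gamma)\delta_0=-(\beta+\gamma)\delta_0 .
\]
This is (iv) after the update. The update adds the same positive constant to $g^0$ and to every $g_i^0$, and it can only shrink $S$. So (i)--(iii) persist.

\emph{Step 4.} For the selected $j$, and the functions as they stand after Step 3, convexity and the rounding bounds give
\[
g_i^j(z)/\delta_j\ge\beta+[u_i^j]+\ip{[a_i^j]}{\xi(z)}-2\gamma\qquad(z\in\Omega).
\]
Also $\beta+\bar u^j\ge-2\gamma$. Define $\tilde g_i$ by \eqref{tilt} in both branches of the step. Then
\begin{equation}\label{key}
\frac1m\sum_i\tilde g_i=g^j,\qquad\tilde g_i(z)/\delta_j\ge\ip{\bar a}{\xi(z)}-4\gamma\quad(z\in\Omega,\ i\in V).
\end{equation}
Suppose that $\|\bar a\|\ge1/4$. Averaging the inequality in \eqref{key} at a point $z\in S$ gives $\ip{\bar a}{\xi(z)}\le4\gamma=\theta/4\le\theta\|\bar a\|$. So the cut preserves (iii), and it does not affect the other properties.

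Suppose that $\|\bar a\|<1/4$. Then \eqref{key} gives (i) for the new functions, and $\tilde g_i\ge-(1/4+4\gamma)\delta_j\ge-\delta_j/2$ on $\Omega$. This is (ii) for the halved scale. Property (iii) is unaffected, and halving $\delta_0$ preserves (iv).

Finally, $z_\mu\in Z$ is feasible and $\Phi(z_\mu)\le\Phi(\hat z)\le U$, so $z_\mu\in S$.
\end{proof}

\begin{lem}\label{lem:count}
Algorithm \ref{alg1} stops after $O(d\log(d\Gamma/\mu)+\log m)$ censuses and at most as many evaluations per agent. Every submitted string has $O(d\log(md))$ bits. The implied constants are absolute, and the output satisfies \eqref{acc}.
\end{lem}

\begin{proof}
Each linearization used in the initialization is at most $\Gamma$ on $\X$ and at least $-\Gamma$ at $x^0$. By Lemma \ref{lem:geo}(1), its slope in isotropic coordinates for $\X$ is at most $2\Gamma$, and its absolute value on $\X$ is at most $(2n+3)\Gamma$. Hence $L\le2(2n+3)\Gamma$, and the initialization takes $O(\log(d\Gamma))$ censuses.

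Put
\[
\sigma=\frac{\gamma\mu^3}{8dY},\qquad z'=z_\mu+\big(0,(\sigma/\mu)\mathbf 1\big),\qquad A=2\Gamma+dY^2 .
\]
Then $z'\in Z$, because $\sigma/\mu\le1$. We have $g^j(z')\le-\sigma$ for $j\ge1$, and $\Phi(z')-\Phi(z_\mu)\le rY\sigma\le\gamma\mu^3/8$. By the stopping rule, $\delta_0>\mu^3/4$ at all times, so (iv) gives $U\ge\Phi(z_\mu)+\gamma\mu^3/4$. It follows that, at all times and for $0\le j\le r$,
\begin{equation}\label{slack}
g^j(z')\le-\sigma,\qquad g^j\le A\ \text{ on }Z .
\end{equation}

Every iteration cuts, halves a scale, or doubles $M$. We count the three kinds separately.
\begin{itemize}
\item Let $\kappa=\sigma/(\sigma+A)$. By \eqref{slack} and convexity, $(1-\kappa)z'+\kappa Z\subset S\subset\Omega$. So ${\rm vol}\,\Omega\ge\kappa^d\,{\rm vol}\,Z$, and there are at most $d\log_{4/3}(1/\kappa)$ cuts.
\item Since $z'\in\Omega$, properties (i) and (ii) give $-\delta_j\le g^j(z')\le-\sigma$. So each of the $r+1\le d$ scales is halved at most $\log_2(4Y^2/\sigma)$ times.
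\item Every proposal has frequency at least $1/m$, so $M$ is doubled only when $M<m$. Hence $M<2m$, and there are at most $\log_2(2m)$ doublings.
\end{itemize}
The quantities $Y$, $A$ and $1/\sigma$ are bounded by fixed polynomials in $d$, $\Gamma$ and $1/\mu$. An iteration uses one evaluation and between one and three censuses. This proves the first claim.

The vector in a proposal has norm at most $1+\gamma$. If Step 3 is reached, then $\|a_i^j\|\le8m/\theta$ for all $i$ and $j$. By \eqref{mass}, which holds for every $j$, we have $g_i^j(z_\mu)/\delta_j\le m$. Therefore
\[
-1\le u_i^j\le g_i^j(z_\mu)/\delta_j+\|a_i^j\|\le m+8m/\theta .
\]
So every string encodes at most $d+1$ integers of size $O(md^3)$.

At termination, (i) and (ii) at $z_\mu$ give $\Phi(z_\mu)-U\ge-\delta_0$. By (iv), $\hat z$ is feasible and $\Phi(\hat z)\le U\le\Phi(z_\mu)+\mu^3/2$. Lemma \ref{lem:reg} now gives \eqref{acc}.
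\end{proof}

The next two lemmas concern only the network. They are proved in Appendices \ref{A1} and \ref{A2}.

\begin{lem}\label{lem:census}
Suppose that the agents carry out a sequence of censuses simultaneously, with operations of a common length $N$, and that every OR gives the correct answer at every agent. Then each census either is correct or ends in a failure seen by all agents. There is no failure if $N\ge D$. If the strings have at most $b$ bits, the first $Q$ censuses use
\[
O\big(Qm(b+\log m)+m^2\log(mN)\big)
\]
operations, with an absolute implied constant.
\end{lem}

\begin{lem}\label{lem:restart}
In Algorithm \ref{alg2} there are finitely many restarts. All agents begin their last run in the same epoch and with the same guess $N\le D$. In this run no agent stalls, and every OR and every census is correct. For all large $k$, at least $k/(2D)$ of its operations are completed by round $k$.
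\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm:1}.}
Put $W=md^2\log(md)$ and consider the last run. Lemmas \ref{lem:count} and \ref{lem:census} apply to it by Lemma \ref{lem:restart}. Let $\ell$ be a power of two. The calls with $\mu=2^{-1},2^{-2},2^{-4},\dots,2^{-\ell}$ together use at most
\[
c_1W\ell+C_1\log(2\ell)
\]
operations, where $c_1$ is absolute and $C_1$ depends on $m$, $d$, $D$ and $\Gamma$. For large $\ell$ this is at most $2c_1W\ell$.

Let $\mu_k$ be the parameter of the last call completed by round $k$, and let $\hat z_k$ be its output, which is common to all agents. For large $k$, at least $k/(2D)$ operations have been completed. So the call whose $\ell$ is the largest power of two not exceeding $k/(4c_1DW)$ has ended. Therefore
\begin{equation}\label{muk}
\mu_k\le2^{-k/(8c_1DW)}\qquad\text{for all large }k .
\end{equation}

(a) Since $\|J\|\le\sqrt2$, the first bound in \eqref{acc} gives, for large $k$,
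\begin{equation}\label{dist}
\|(x_i^k,\lambda_i^k)-(x^*,\lambda^*)\|\le\sqrt2\,\|\hat z_k-z^*\|\le\sqrt2\,\big(\mu_k+\|z_{\mu_k}-z^*\|\big).
\end{equation}
The right side tends to $0$ by \eqref{muk} and Lemma \ref{lem:reg}.

(b) For large $k$, \eqref{rate} follows from \eqref{muk} and the second bound in \eqref{acc}. The estimates lie in $\X\times\K^\circ$ even during a faulty run. So $\E$ is finite in the remaining finitely many rounds, and these are covered by enlarging $C$.

(c) Compact subanalytic sets are definable in the o-minimal structure $\R_{\rm an}$. In this structure, a definable function on $(0,1]$ either vanishes near $0$ or is asymptotic to $b\mu^\alpha$ as $\mu\to0$, with $b\ne0$ and $\alpha$ rational \cite{vdDM96}. The function $\mu\mapsto\|z_\mu-z^*\|$ is definable, since $z_\mu$ is the unique solution of \eqref{Pmu}. It tends to $0$, so it is $O(\mu^\alpha)$ for some $\alpha>0$. Now use \eqref{muk} and \eqref{dist}. \qed

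\medskip
\noindent\textbf{Proof of Theorem \ref{thm:2}.}
For $N\ge D$ every OR is correct, and hence so is every census, by Lemma \ref{lem:census}. Lemma \ref{lem:count} gives the accuracy and the bound $Q$ on censuses and evaluations. Lemma \ref{lem:census} with $b=O(d\log(md))$ bounds the number of operations, each of which lasts $N$ rounds. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:3}.}
We combine a counting argument in the style of \cite{TL87} with the Borel--Cantelli lemma. By round $k$, agent $2$ has received at most $k/D$ bits. So, as $a$ varies, $x_2^k$ ranges over a set $P_k$ of at most $2^{k/D}$ points. Let $\rho_k=(k^{-2}2^{-k/D})^{1/n}$. The set of points within distance $\rho_k$ of $P_k$ has volume at most $2^nk^{-2}$, which is summable in $k$. Hence for almost every $a$ and all large $k$,
\[
f(x_2^k)-f^*=\|x_2^k-a\|^2\ge\rho_k^2 .
\]
This is the claimed bound. \qed

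\begin{rem}\label{rem:ell}
Exact centroids are expensive to compute, and they can be avoided. Lemma \ref{lem:inv} uses only that $c$ is interior to $\Omega$ and that $\xi$ is an affine bijection with $\xi(c)=0$ and $\|\xi\|\le1$ on $\Omega$. One may therefore let $x^0$ be any common interior point of $\X$, and let $\xi$ map an ellipsoid containing $\Omega$ onto the unit ball.

Start from the ball of radius $\sqrt d\,Y$ about $0$. Apply the shallow-cut ellipsoid update after each cut, and before each iteration apply central cuts against $\Omega$ until the center is interior to $\Omega$. These updates need no communication. Since $\theta\le1/(10d)$, each one lowers the logarithm of the volume by at least an absolute constant times $1/d$ \cite[Chapter 3]{GLS88}. The lower bound on ${\rm vol}\,\Omega$ in Lemma \ref{lem:count} then allows $O(d^2\log(1/\mu))$ updates as $\mu\to0$. Thus Theorem \ref{thm:1} holds for this variant with $d^3$ in place of $d^2$.
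\end{rem}

\section{An Example}\label{sec:4}
We show that Theorem 1 of \cite{GZ} does not hold under the assumptions made there, so that some change of algorithm is necessary. The cause is the well-known rotation of the Arrow--Hurwicz iteration on a bilinear function.

Take $n=p=q=1$, $\X=[-1,1]$, $f_i=0$ and $h_i(x)=(-1,x)$ for all $i$. The data are smooth and convex, and $0$ is a Slater point. We have $\cL(x,\lambda)=m(\lambda^Ex-\lambda^I)$, whose only saddle point is $x=0$, $\lambda=0$.

Use the complete graph with all weights equal to $1/m$, and start every agent at $x=1$, $\lambda=0$. In Algorithm 1 of \cite{GZ} the agents then keep identical states, and by induction the tracking variables equal the local gradients. The inequality multiplier stays at $0$. The common decision $x^k$ and equality multiplier $w^k$ obey
\[
x^{k+1}=P_{[-1,1]}(x^k-\alpha_kw^k),\qquad w^{k+1}=w^k+\alpha_kx^k .
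\]
If the projection moves its argument, then $|x^{k+1}|=1$. Otherwise
\[
(x^{k+1})^2+(w^{k+1})^2=(1+\alpha_k^2)\big((x^k)^2+(w^k)^2\big).
\]
So $(x^k)^2+(w^k)^2\ge1$ for all $k$, whatever the stepsizes, and the iterates never approach the saddle point.

On the same problem $z^*=0$, so $z_\mu=0$ for every $\mu$ by Lemma \ref{lem:reg}. By \eqref{dist}, the estimates of Algorithm \ref{alg2} are eventually within $\sqrt2\,\mu_k$ of the saddle point, and $\mu_k$ decays as in \eqref{muk}.

\section{Conclusion}\label{sec:5}
Convexity, compactness of $\X$ and the existence of a saddle point suffice to solve \eqref{P} at a geometric rate on an unknown time-varying directed network. This holds with one-bit messages, and both the decisions and the multipliers converge. The result concerns what is achievable, and we have not tested the method numerically. In high dimension and at modest accuracy, gradient methods are likely to remain preferable. The exact exponent remains open: for two agents and no coupled constraints, the number of rounds per digit of accuracy lies between order $Dn$ and order $Dn^2\log(2n)$.

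\appendix
\section{Construction of a Census and Proof of Lemma \ref{lem:census}}\label{A1}
The use of classes and homogeneous equations follows \cite{Blanc26}. Their test counts the edges of an undirected cut from both sides. Here it is replaced by the probe, which works on directed graphs.

\emph{State.} The agents maintain a partition of $V$ into nonempty classes $C_1,\dots,C_s$. Every agent knows $s$ and the number of its own class. They also maintain linearly independent vectors $\Delta^1,\dots,\Delta^\nu\in\mathbb Z^m$. Each of these has coordinate sum zero and is constant on every class, and its value on each class is known to all agents. At the beginning of a run, $s=1$ and $\nu=0$. The state is kept from one census to the next.

\emph{Refinement.} Suppose that every agent holds a string of at most $b$ bits. It encodes the pair consisting of its class number and its string in a fixed prefix-free code, using $O(b+\log m)$ bits. Starting from the empty prefix, the agents take each prefix known to occur and ask by two ORs which of its one-bit extensions occur. The leaves of the resulting tree are exactly the encoded pairs that occur, and these define the new classes. There are at most $m$ leaves, so a refinement takes $O(m(b+\log m))$ ORs. No knowledge of $m$ or $b$ is needed. The values of the stored vectors on the new classes are inherited from the old classes.

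\emph{Census.} First refine by the submitted strings. It remains to find the class frequencies $w_l=|C_l|/m$. The positive vector $w\in\R^s$ solves the public system
\begin{equation}\label{sys}
\sum_{l=1}^s\Delta^\tau(C_l)\,v_l=0,\qquad\tau=1,\dots,\nu,
\end{equation}
whose equations are independent. If $\nu=s-1$, then $w$ is the only solution with coordinate sum $1$, and the census is complete.

If $\nu<s-1$, the system has a solution $v$ that is not proportional to $w$ and has a positive entry. Subtracting from $w$ the largest multiple of $v$ that keeps it nonnegative gives a nonzero, nonnegative solution with a zero entry. So such solutions exist, and the agents select one, say $w'$, from \eqref{sys} by a fixed rule.

Let $T$ be the union of the classes with $w'_l=0$. It is a nonempty proper subset of $V$. The agents perform a probe by $T$ and refine by the recorded numbers $\Delta_i$. Every delivered $1$ is also received, so $\sum_i\Delta_i=0$. Moreover, $|\Delta_i|\le mN$ for all $i$, and $\Delta_i\ge0$ for $i\notin T$.

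If $\Delta$ vanishes outside $T$, all agents see this after the refinement and declare a \emph{failure}. This cannot happen for $N\ge D$, because some edge leaves $T$ in any $D$ consecutive rounds.

Otherwise, define $\omega\in\R^m$ by $\omega_i=w'_l/|C_l|$ for $i\in C_l$, using the classes as they were before the probe. By \eqref{sys}, $\omega$ is orthogonal to $\Delta^1,\dots,\Delta^\nu$. It vanishes on $T$ and is positive outside $T$, so $\ip\omega\Delta>0$. Hence $\Delta$ is independent of the stored vectors. The agents store it and examine \eqref{sys} again.

\emph{Cost.} The stored vectors are independent and orthogonal to $\mathbf 1$. So at most $m-1$ probes succeed in the whole run, and a failed probe ends the run. Each probe and its refinement use $O(m\log(mN))$ operations. Apart from these, each census consists of one refinement by strings of at most $b$ bits. \qed

\section{Proof of Lemma \ref{lem:restart}}\label{A2}
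By construction, $N_i\le t$ and $t_i\le t$ in the work phase of epoch $t$. In every epoch $t\ge D$ the ORs of the check are correct. So either all agents restart with the same new pair, or they already share a pair and keep it. In particular, in the work phase of epoch $D$ the pair is common and its guess is at most $D$. For $D=1$ this holds by initialization. Every later restart is simultaneous and raises the common guess by exactly one.

Agents that share a pair $(N,t_0)$ have been executing their present runs since epoch $t_0$, in the same time slots. If the common guess is $D$, every OR of this run is correct. By Lemmas \ref{lem:census} and \ref{lem:count}, no agent stalls, and no later check finds a discrepancy. So the guess never exceeds $D$, and there is a last run, with a common pair $(N,t_0)$ and $N\le D$.

No agent stalls in the last run, since a later check would cause a restart. Suppose that some OR of this run gives a wrong answer at some agent, and consider the first such OR. Until then all agents have the same public information and perform the same operations. So it is the $s$-th OR of every agent, for one and the same $s$. In any later epoch $t\ge\max\{s,D\}$ it is repeated correctly with the same inputs. The discrepancy is found and causes a restart, which is a contradiction. Thus all ORs of the last run are correct, and by Lemma \ref{lem:census} so are all its censuses.

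Finally, the first $k$ rounds meet $O(\log k)$ epochs. The check of epoch $t$ lasts at most $2t^3$ rounds, and each work phase of the last run leaves fewer than $N$ rounds unused. Hence all but $o(k)$ of the first $k$ rounds belong to completed operations of the last run. Their number is $k/N-o(k)$, which is at least $k/(2D)$ for large $k$. \qed

\end{document}
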